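# Ambiguous chance constraints with independent unimodal factors: a three-sigma rule for sums

Claude

*Autonomous unpublished manuscript*

**Abstract** Unimodality improves Chebyshev's inequality by the Gauss factor 4/9, but a sum of independent unimodal random variables need not be unimodal. We prove that the factor survives. Every finite sum $S$ of such variables with $v=\mathbb E S^2<\infty$ satisfies $\mathbb P\{|S|\ge1\}\le\max\{4v/9,4v^2\}$, which is sharp for $v\le1/9$. In particular, $S$ obeys the three-sigma rule. We apply this to ambiguous chance constraints in which the mean and covariance are known and the uncertainty is an unknown linear combination of independent unimodal factors. For risk levels $\epsilon\le4/81$, individual and two-sided constraints are equivalent to their moment-only counterparts at level $9\epsilon/4$, and so are second-order cone representable. For joint constraints, the worst-case violation probability is within $4C^2$ of $4C/9$, where $C$ is the generalized Chebyshev bound, and the order $C^2$ cannot be improved. None of these bounds depends on the dimension, the number of factors, or their modes.

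**Keywords** Ambiguity · Chance constraints · Unimodality · Independence · Gauss inequality · Second-order cone representation

**Mathematics Subject Classification** 90C15 · 60E15 · 90C25

## 1 Introduction

Many decisions are fixed before the data that determine their feasibility are observed. A basic model is the constraint $a(x)^\top\xi\le b(x)$, where $a(x)$ and $b(x)$ are affine in the decision $x$ and $\xi\in\mathbb R^T$ is random. When the distribution of $\xi$ is only known to lie in a set $\mathcal D$, one imposes the ambiguous chance constraint (ACC)

$$\inf_{\mathbb P\in\mathcal D}\mathbb P\{a(x)^\top\xi\le b(x)\}\ge1-\epsilon. \tag{1}$$

Let $\mathcal D^{\rm M}$ consist of all distributions with mean $\mu$ and covariance $\Gamma\succ0$. For this set, (1) is the second-order cone (SOC) constraint

$$\mu^\top a(x)+\sqrt{(1-\epsilon)/\epsilon}\;\|\Gamma^{1/2}a(x)\|\le b(x) \tag{2}$$

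(see [2,4]). The worst case in (2) is a two-point distribution. To exclude it, Li, Jiang and Mathieu [10] require $\xi$ to be $\alpha$-unimodal about a known mode and derive an exact reformulation.

The benefit fades as $\alpha$ grows, and a bounded density on $\mathbb R^T$ is never $\alpha$-unimodal for $\alpha<T$. Consider 100 independent unimodal forecast errors with bounded densities and with modes equal to means. At $\epsilon=0.05$, Theorem 1 of [10] with $\alpha=100$ lowers the coefficient in (2) only from 4.36 to 4.19.

Section 4 of [10] removes the dimension by assuming that all linear combinations of $\xi$ are unimodal about a common mode. Independent unimodal errors need not have this property. For example, add two independent variables, each a mixture of an atom at 0 and the uniform distribution on $[0,1]$. The sum has an atom at 0 and a density that increases on $(0,1)$.

We show that the tail bound implied by unimodality holds for such sums all the same. In the example of 100 errors, it gives the coefficient 2.82, whatever the modes.

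### 1.1 Ambiguity set with independent unimodal factors

**Definition 1** (*Unimodality; see* [3]) A real random variable is *unimodal* if its distribution function is convex to the left and concave to the right of some point $m$, called a mode. An atom at $m$ is allowed.

We study the ambiguity set

$$\mathcal D^{\rm IU}:=\Big\{\text{law of }\mu+\sum_{j=1}^n\eta_jf_j:\ n\ge1,\ \sum_{j=1}^nf_jf_j^\top=\Gamma,\ \eta_j\text{ independent and unimodal},\ \mathbb E\eta_j=0,\ \mathbb E\eta_j^2=1\Big\}.$$

The number of factors, the loadings $f_j\in\mathbb R^T$ and the modes are all unknown. When the moments match, this set contains the Gaussian distribution, vectors of independent unimodal errors, and trajectories of linear systems driven by independent unimodal scalar noises.

For a closed polyhedron $K\subseteq\mathbb R^T$, define

$$W(K):=\sup_{\mathbb P\in\mathcal D^{\rm IU}}\mathbb P\{\xi\notin K\},\qquad C(K):=\sup_{\mathbb P\in\mathcal D^{\rm M}}\mathbb P\{\xi\notin K\}.$$

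The quantity $C(K)$ is the generalized Chebyshev bound, which is computable by semidefinite programming [19].

### 1.2 Relations to the prior work

For a single unimodal variable $S$ with $v=\mathbb ES^2$, Gauss proved $\mathbb P\{|S|\ge1\}\le4v/9$ when the mode is 0. Vysochanskij and Petunin allowed any mode, and the bound then holds for $v\le3/8$ (see [16,20]). One-sided and asymmetric versions appear in [8,12], and sharp two-sided bounds under unimodality or log-concavity appear in [5]. These inequalities need $S$ itself to have the stated shape, as does the use of the one-sided version in control [15].

Sums are known to be unimodal if all summands are symmetric and unimodal (Wintner), or if one is unimodal and the others are log-concave (Ibragimov); see [3]. Our results concern the remaining case of arbitrary skewed summands. Independence has been exploited through bounds on moment generating functions [13], and for sums of uniform variables [6]. We assume only finite variances.

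For vectors, Gauss inequalities under $\alpha$-unimodality are given in [1,3,18], and [11] treats individual constraints with an uncertain mode. The gain in these works vanishes as $\alpha\to\infty$. We are not aware of an earlier proof of the three-sigma rule for general sums of independent unimodal variables, or of its vector analogue below.

Our proofs use three classical facts (see Chapter 1 of [3]). Here $U$ is uniform on $[0,1]$ and $V$ is uniform on $[-1,1]$.

- (Khintchine) A variable is unimodal with mode $m$ if and only if it has the law of $m+UZ$ for some $Z$ independent of $U$. A symmetric unimodal variable has the law of $V\rho$ with $\rho\ge0$ independent of $V$.
- (Hodges and Lehmann [7]) The difference of two independent copies of a unimodal variable is unimodal.
- (Wintner) A sum of independent symmetric unimodal variables is unimodal.

We also use quadratic majorants in the manner of Scarf [17], and the duality formula [9,19]

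$$C(K)=\inf\{\mathbb E\,g(\xi):\ g\text{ quadratic},\ g\ge0\text{ on }\mathbb R^T,\ g\ge1\text{ outside }K\}. \tag{3}$$

The paper makes three contributions.

1. We prove the Vysochanskij–Petunin inequality for sums of independent unimodal variables when $v\le1/9$, and a weaker bound for all $v$ (Theorem 1).
2. We deduce exact SOC representations of individual and two-sided ACCs over $\mathcal D^{\rm IU}$ for $\epsilon\le4/81$ (Theorem 2).
3. We prove a vector inequality (Theorem 3) and deduce that $|W(K)-\frac49C(K)|\le4C(K)^2$ for every polyhedron (Theorem 4). Linear unimodality gives no such gain for joint constraints.

Sections 2, 3 and 4 treat these in turn, and Sect. 5 lists open questions. Appendix A contains the estimates needed for Theorem 1.

## 2 A Gauss inequality for sums

We work in $\mathbb R^N$, because Sect. 4 uses the same argument. A *unimodal summand* is a vector $y+\eta f$, where $y$ and $f$ are deterministic and $\eta$ is unimodal with finite variance. It is *layered* if its law is a finite mixture of uniform distributions on nested segments, single points included.

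The idea is that, in a maximal counterexample, the longest layer must pass a first-order optimality test. On that layer one summand is uniform, and its length controls the higher moments of all the others. We begin with these moment bounds.

**Lemma 1**

(a) *Let $X$ be layered and supported on a segment with midpoint $c$ and length $2r$. With $\Delta=\|\mathbb EX-c\|$, we have $\mathbb E\|X-\mathbb EX\|^2\le(r-\Delta)(\Delta+r/3)$.*

(b) *Let $R$ be a sum of independent centered layered summands whose supports have length at most $2r$, and let $s^2=\mathbb E\|R\|^2$. For $y\in\mathbb R^N$ and $w=\|y\|^2+s^2$,*

$$\mathbb E\|y+R\|^4\le\|y\|^4+6\|y\|^2s^2+3s^4+s^2(2.4r^2+6.2r\|y\|)\le w(3w+2.4r\sqrt w+2.4r^2).$$

(c) *If, in addition, $N=1$, $L>0$ and $M\ge\max\{10s^2+4r^2,\,2L^2/5\}$, then*

$$\mathbb E\operatorname{dist}(y+R,L\mathbb Z)^2\ge L^2s^2/(5M).$$

*Proof* (a) Identify the segment with $[0,2r]$, oriented so that $\mathbb EX=r-\Delta$. Write $X=m+U(Y-m)$ with $m,Y\in[0,2r]$. Then $2\mathbb EX=m+\mathbb EY$, and

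$$3\mathbb EX^2=m(m+\mathbb EY)+\mathbb EY^2\le2r(m+\mathbb EY)=4r\,\mathbb EX.$$

Subtracting $(\mathbb EX)^2$ from the resulting bound on $\mathbb EX^2$ gives the claim.

(b) Let $Y$ be a summand of $R$, viewed as a scalar along its line, with variance $\sigma^2$. For an independent copy $Y'$, the difference $Y-Y'$ has the law of $V\rho$ with $\rho\le2r$ and $\mathbb E\rho^2=6\sigma^2$. Hence

$$2\mathbb EY^4\le\mathbb E(Y-Y')^4=\mathbb E\rho^4/5\le4.8r^2\sigma^2.$$

By the Cauchy–Schwarz inequality, $\mathbb E|Y|^3\le\sqrt{2.4}\,r\sigma^2$. Independence now gives

$$\mathbb E\|R\|^4\le3s^4+2.4r^2s^2,\qquad \mathbb E[(y^\top R)\|R\|^2]\le\sqrt{2.4}\,r\|y\|s^2.$$

Expanding $\|y+R\|^4$ proves the first inequality. The second follows from $\|y\|s^2\le2w^{3/2}/(3\sqrt3)$.

(c) Let $R'$ be an independent copy of $R$. By the Hodges–Lehmann and Wintner theorems, $R-R'$ has the law of $V\rho$, where

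$$\mathbb E\rho^2=6s^2,\qquad \mathbb E\rho^4=5(2\mathbb ER^4+6s^4)\le6s^2M.$$

Let $\delta,\delta'$ be the signed distances of $y+R$ and $y+R'$ to their nearest points in $L\mathbb Z$. Then $\operatorname{dist}(R-R',L\mathbb Z)\le|\delta-\delta'|$, and so $2\mathbb E\delta^2\ge\mathbb E\operatorname{dist}(V\rho,L\mathbb Z)^2$.

For fixed $\rho\le L/2$, the average of $\operatorname{dist}(V\rho,L\mathbb Z)^2$ is $\rho^2/3$. For $\rho\ge L/2$, it is at least $L^2/15$. Indeed, take $L=1$. The integral $\int_0^\rho(\operatorname{dist}(t,\mathbb Z)^2-1/15)\,dt$ is positive at $\rho=1/2$, and its later local minima equal $k/60-\frac23 15^{-3/2}>0$ for $k\ge1$.

Because $M\ge2L^2/5$, the average is in both cases at least $\frac{L^2}{15}(2\rho^2/M-\rho^4/M^2)$. Taking expectations gives $2\mathbb E\delta^2\ge\frac{L^2}{15}\cdot\frac{6s^2}M$. □

**Definition 2** A *configuration* consists of a number $0<v\le1/4$, a segment $I$ with midpoint $c$ and length $2r$, a point $\nu\in I$, and a sum $R$ as in Lemma 1(b). With $\Delta=\|c-\nu\|$, these must satisfy

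$$\|\nu\|\le v,\qquad 0\le v-\|\nu\|^2-s^2\le(r-\Delta)(\Delta+r/3). \tag{4}$$

Let $X$ be uniform on $I$ and independent of $R$. We write

$$p'=\mathbb P\{\|R+X\|\ge1\},\qquad q^2=\|c\|^2+s^2,\qquad v'=\mathbb E\|R+X\|^2=q^2+r^2/3,$$

$$z=v-2r^2/3,\qquad \tau=4v(2v'-v)=4v(2q^2-z).$$

Define $\Phi_1(v)=\max\{4v/9,4v^2\}$ and $\Phi_2(v)=4v/9+4v^2$. The next proposition reduces both of our inequalities to statements about configurations.

**Proposition 1** *Let $\Phi\in\{\Phi_1,\Phi_2\}$. Suppose that a finite sum $S$ of independent unimodal summands satisfies $\mathbb P\{\|S\|\ge1\}>\Phi(\mathbb E\|S\|^2)$. Then some configuration satisfies*

$$p'>\Phi(v)+\lambda(v'-v), \tag{5}$$

*where $\lambda$ is one of the one-sided derivatives of $\Phi$ at $v$.*

*Proof* First, we pass to layered summands. In each representation $m+UZ$, approximate $Z$ in $L^2$ by finitely valued variables. This gives sums $S_k$ of independent layered summands with $S_k\to S$ in $L^2$. For $\kappa>1$, we have $\liminf_k\mathbb P\{\|\kappa S_k\|\ge1\}\ge\mathbb P\{\|S\|\ge1\}$. Hence $\kappa S_k$ is a counterexample when $\kappa$ is close to 1 and $k$ is large.

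Second, fix the number of summands and a bound on the number of layers, and maximize

$$J(S)=\mathbb P\{\|S\|\ge1\}-\Phi(\mathbb E\|S\|^2).$$

The supremum is positive. By Markov's inequality, $J(S)>0$ forces $0<\mathbb E\|S\|^2<1/4$. Center all summands but one, so that their second moments are bounded. Along a subsequence of a maximizing sequence, the layer weights converge, and so do the segments whose weights have positive limits. The limiting summands are layered. Under weak convergence the probability in $J$ is upper semicontinuous and the second moment is lower semicontinuous. A maximizer $S$ therefore exists. Put $\nu=\mathbb ES$, $v=\mathbb E\|S\|^2$ and $p=\mathbb P\{\|S\|\ge1\}$.

Third, we claim that $\|\nu\|\le v$. Otherwise, let $\theta=\nu/\|\nu\|$ and $S_\kappa=\theta+\kappa(S-\theta)$ for $\kappa>1$. By convexity, $\|S_\kappa\|<1$ implies $\|S\|<1$. The derivative of $\mathbb E\|S_\kappa\|^2$ at $\kappa=1$ is $2(v-\|\nu\|)<0$. Thus $J(S_\kappa)>J(S)$ for $\kappa$ close to 1, a contradiction.

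Finally, write $S=X_1+R$, where $X_1$ is a summand with the longest support $I$ and the other summands are centered. Then $\nu=\mathbb EX_1\in I$, and Lemma 1(a) gives (4). For small $t>0$, the measure $(1+t)\operatorname{Law}(X_1)-t\operatorname{Unif}(I)$ is again a layered law with no additional layers. Using it changes $(p,v)$ to $(p+t(p-p'),\,v+t(v-v'))$. Maximality yields $p-p'\le\lambda(v-v')$. Since $p>\Phi(v)$, (5) follows. □

The right-hand side of (5) involves $\tau$, which we now bound from below.

**Lemma 2** *Every configuration satisfies $q\le\sqrt v+r$ and*

$$q^2\ge v-r^2/3-(v+r/3)^2/2, \tag{6}$$

$$\tau\ge3.2\,vq^2, \tag{7}$$

$$\tau\ge w\big(3.84w+\tfrac{32}{15}r^2\big)\quad\text{for }0\le w\le\min\{q^2,5v/4\}. \tag{8}$$

*Proof* The first claim follows from $\|c\|\le\|\nu\|+r$ and $\|\nu\|^2+s^2\le v$. By (4) and $\|c\|^2\ge\|\nu\|^2+\Delta^2-2v\Delta$,

$$q^2\ge v-r^2/3+2\Delta^2-2\Delta(v+r/3).$$

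Minimizing over $\Delta$ gives (6). Since $(v+r/3)^2\le4v^2/3+4r^2/9\le v/3+4r^2/9$, we obtain $q^2\ge5z/6$, and hence (7). For $q^2\le5v/4$, inequality (8) follows from the identity

$$\tau=q^2\big(3.84q^2+\tfrac{32}{15}r^2\big)+3.84\big(q^2-\tfrac56z\big)\big(\tfrac54v-q^2\big).$$

For larger $q^2$, it follows because $\tau$ increases in $q^2$ when $v$ and $r$ are fixed. □

The remaining one-dimensional estimates are proved in Appendix A.

**Proposition 2** *Consider a configuration with $N=1$.*

(A) *If $v\le1/9$, then $p'\le4v'/9$.*

(B) *If $1/9\le v\le1/4$, then $p'\le\tau$.*

We can now prove the main inequality.

**Theorem 1** *Let $S$ be a finite sum of independent unimodal real random variables with finite variances, and let $v=\mathbb ES^2$. Then*

$$\mathbb P\{|S|\ge1\}\le\max\{4v/9,\,4v^2\}.$$

*For every $v\le1/9$ the bound is attained. In particular, if $S$ has variance $\sigma^2>0$, then*

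$$\mathbb P\{|S-\mathbb ES|\ge k\sigma\}\le\frac4{9k^2}\qquad\text{for all }k\ge3.$$

*Proof* If the bound fails, Proposition 1 gives a configuration satisfying (5) with $\Phi=\Phi_1$. Either $v\le1/9$ and $\lambda=4/9$, so that $p'>4v'/9$, or $v\ge1/9$ and $\lambda=8v$, so that $p'>\tau$. Both contradict Proposition 2.

Equality holds for one summand that is uniform on $[0,3/2]$ with probability $4v/3$ and is 0 otherwise. The last claim is the bound applied to $(S-\mathbb ES)/(k\sigma)$. □

## 3 Representation of the ambiguous chance constraint

A *slab* is a set $\{\xi:b_1\le a^\top\xi\le b_2\}$ with $a\ne0$, where $b_1=-\infty$ is allowed. We first construct bad distributions, including those needed in Sect. 4.

**Proposition 3** *Write $C=C(K)$. If $K$ is a slab, then $W(K)\ge\frac49\min\{C,1/2\}$. If $K$ is any closed polyhedron, then $W(K)\ge\frac49C-4C^2$.*

*Proof* It suffices to construct sums of independent unimodal summands with mean $\mu$ and covariance at most $\Gamma$. The missing covariance can be supplied by further independent symmetric unimodal summands that vanish with probability arbitrarily close to 1.

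Suppose that $\xi$ has mean $\mu$ and covariance $\Gamma'$, and that $\xi\notin K$ on an event $E$ of probability $v\in(0,1/2]$. Partition $E$ into events $E_i$ of probabilities $p_i>0$, on each of which a fixed inequality of $K$ is violated. Put

$$y_0=\mathbb E[\xi\mid E^c],\qquad d_i=\mathbb E[\xi\mid E_i]-y_0,\qquad \bar d=\sum_ip_id_i.$$

Then $y_0+d_i\notin K$ and $\mu=y_0+\bar d$. By Jensen's inequality,

$$\sum_ip_id_id_i^\top-\bar d\bar d^\top\preceq\Gamma'. \tag{9}$$

Let $\zeta_i$ be uniform on $[0,3/2]$ with probability $4p_i/3$ and 0 otherwise. Then $\mathbb E\zeta_i=\mathbb E\zeta_i^2=p_i$ and $\mathbb P\{\zeta_i\ge1\}=4p_i/9$. Set $Y=y_0+\sum_i\zeta_id_i$. If $y_0\in K$, then $Y\notin K$ whenever one $\zeta_i$ is at least 1 and the others vanish. If $y_0\notin K$, then $Y\notin K$ whenever all $\zeta_i$ vanish, which has probability at least $1-4v/3\ge4v/9$.

For a slab, take any $v<\min\{C,1/2\}$ and $\Gamma'=\Gamma$, randomizing if necessary to get $\mathbb P(E)=v$. Couple the $\zeta_i$ so that at most one is nonzero. Then $a^\top Y$ is unimodal, has variance at most $a^\top\Gamma a$ by (9), and leaves $[b_1,b_2]$ with probability at least $4v/9$. The vector

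$$\mu+\frac{a^\top(Y-\mu)}{a^\top\Gamma a}\,\Gamma a$$

is the required unimodal summand.

For a general polyhedron, we may assume $0<C\le1/9$. Take $0<v_0<C$ and $v=v_0/(1+v_0)$. Choose a member of $\mathcal D^{\rm M}$ with violation probability at least $v_0$, and mix it with a point mass at $\mu$ of weight $v$. The mixture has covariance $\Gamma'=(1-v)\Gamma$ and violation probability at least $v$. Now take the $\zeta_i$ independent. Since $\bar d\bar d^\top\preceq v\sum_ip_id_id_i^\top$, inequality (9) gives $\operatorname{Cov}(Y)\preceq\sum_ip_id_id_i^\top\preceq\Gamma$. Moreover,

$$\mathbb P\{Y\notin K\}\ge\tfrac49v\big(1-\tfrac43v\big)\ge\tfrac49v_0-4v_0^2.$$

Letting $v_0\uparrow C$ completes the proof. □

**Theorem 2** *For every slab $K$, we have $W(K)\le\Phi_1(C(K))$, and $W(K)=\frac49C(K)$ when $C(K)\le1/9$. Consequently, for $0<\epsilon\le4/81$, an individual or two-sided ACC over $\mathcal D^{\rm IU}$ at level $\epsilon$ is equivalent to the same constraint over $\mathcal D^{\rm M}$ at level $9\epsilon/4$. In particular, ACC (1) over $\mathcal D^{\rm IU}$ is then equivalent to*

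$$\mu^\top a(x)+\sqrt{\frac4{9\epsilon}-1}\;\|\Gamma^{1/2}a(x)\|\le b(x). \tag{10}$$

*Proof* We may assume $C(K)<1$. By the projection property [14], $C(K)$ is the Chebyshev bound for the scalar $\zeta=a^\top\xi$, so we may use the one-dimensional version of (3).

Let $g=g_0+(g_1+g_2\zeta)^2$ be feasible, with $g_0\ge0$ and $\mathbb Eg<1$. Put $S=(g_1+g_2\zeta)/\sqrt{1-g_0}$. Then $|S|\ge1$ outside $K$, and $\mathbb ES^2\le\mathbb Eg$. Under any member of $\mathcal D^{\rm IU}$, Theorem 1 applies to $S$. Taking the infimum over $g$ gives $W(K)\le\Phi_1(C(K))$.

Together with Proposition 3, this proves the equality. It also shows that, for $\epsilon\le4/81$, we have $W(K)\le\epsilon$ if and only if $C(K)\le9\epsilon/4$. The case $a(x)=0$ is trivial, and (10) follows from (2). □

The two-sided constraint over $\mathcal D^{\rm M}$ is SOC representable by [21]. Hence so is the one over $\mathcal D^{\rm IU}$ when $\epsilon\le4/81$.

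**Remark 1** For $\epsilon>4/81$, the moment-only constraint at level $\sqrt\epsilon/2$ is safe. At $\epsilon=0.05$, the coefficient 2.819 is therefore sufficient, while Proposition 3 shows that no coefficient below 2.808 is.

**Remark 2** Constraint (10) remains safe when the loadings are known, for example when $\xi$ has independent coordinates. That knowledge can help only to second order.

To see this, let $K$ be a half-space with $0<C=C(K)<1$. Scale it so that $b-a^\top\mu=1-C$ and $a^\top\Gamma a=C(1-C)$. Give the $j$th term of $a^\top(\xi-\mu)$ the law of $\zeta_j-p_j$, with $\zeta_j$ as above and $p_j=(a^\top f_j)^2$. An outer layer of negligible weight restores its variance. The constraint fails whenever some $\zeta_j>1$, and this has probability at least $1-e^{-4C(1-C)/9}=\frac49C-O(C^2)$.

## 4 Extension to joint chance constraints

For several constraints, we need a version of Theorem 1 for vectors. The only new ingredient is a bound for one segment.

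**Lemma 3** *Let $Y$ be uniform on a segment of length $\ell$ at distance $D$ from the origin. Then*

$$\mathbb P\{\|Y\|\ge1\}\le\tfrac49\mathbb E\|Y\|^2+\tfrac23D^4+\tfrac1{30}\ell^2D^2.$$

*Proof* We may assume that $D<1$ and that the probability is positive. By cutting the segment at its point nearest to the origin, we may also assume that this point is an endpoint. Then $\|Y\|^2=D^2+2kt+t^2$, where $0\le k\le D$ and $t$ is uniform on $[0,\ell]$.

Write the probability as $1/3+y$, with $y<2/3$. The segment leaves the unit ball at $t_0=(2/3-y)\ell$, where $1-D^2=2kt_0+t_0^2$ and $t_0\ge1-D$. Multiplying this equation by $1/3+y$ gives

$$\mathcal E:=\mathbb P\{\|Y\|\ge1\}-\tfrac49\mathbb E\|Y\|^2=(y-\tfrac19)D^2+2k\ell y(\tfrac13-y)-\ell^2y^2(1-y).$$

If $y\le0$, then $\mathcal E\le0$. If $0<y\le1/3$, maximizing over $\ell$ gives $\mathcal E\le\frac{4y}{9(1-y)}D^2$. If $y\ge1/3$, then $\mathcal E\le(y-1/9)D^2$. Thus $\mathcal E\le\frac56yD^2$ for all $y>0$, and we may assume $y>0.8D^2$. In that case,

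$$\ell\ge\frac{1-D}{2/3-0.8D^2}\ge1.$$

For $y\ge1/3$, we get $\mathcal E\le\frac56yD^2-y^2/3\le\frac{25}{48}D^4$. For $y\le1/3$, the middle term of $\mathcal E$ is at most $D^2/9+\ell^2y^2(1-3y)^2$. Hence

$$\mathcal E\le yD^2-2y^3\le0.28D^3\le\tfrac23D^4+\tfrac1{30}D^2.$$

Since $\ell\ge1$, the claim follows. □

**Theorem 3** *Let $S$ be a finite sum of independent unimodal summands in $\mathbb R^N$, and let $v=\mathbb E\|S\|^2$. Then*

$$\mathbb P\{\|S\|\ge1\}\le\tfrac49v+4v^2.$$

*Proof* Otherwise, Proposition 1 gives a configuration with $p'>4v'/9+\tau$. Let $y$ be the point of $I$ nearest to the origin, and put $w=\|y\|^2+s^2$. Since $c,\nu\in I$, we have $w\le\min\{q^2,v\}$.

Conditionally on $R$, apply Lemma 3 to the segment $R+I$, whose distance from the origin is at most $\|y+R\|$. Lemma 1(b) gives $\mathbb E\|y+R\|^4\le w(5.4w+3r^2)$. Therefore, by (8),

$$p'\le\tfrac49v'+w\big(3.6w+\tfrac{32}{15}r^2\big)\le\tfrac49v'+\tau,$$

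a contradiction. □

**Theorem 4** *For every closed polyhedron $K$,*

$$\big|W(K)-\tfrac49C(K)\big|\le4C(K)^2.$$

*In particular, a joint ACC over $\mathcal D^{\rm IU}$ at level $\epsilon$ is implied by the same constraint over $\mathcal D^{\rm M}$ at level $(\sqrt{1+81\epsilon}-1)/18=\frac94\epsilon-O(\epsilon^2)$.*

*Proof* Every feasible $g$ in (3) has the form $\|G\xi+g_0\|^2$. Under any member of $\mathcal D^{\rm IU}$, Theorem 3 applies to $S=G\xi+g_0$. Taking the infimum over $g$ gives $W(K)\le\Phi_2(C(K))$. Proposition 3 gives the lower bound. The stated level solves $\Phi_2(t)=\epsilon$. □

Thus any safe approximation of a moment-only joint ACC can be used for $\mathcal D^{\rm IU}$ at a larger risk level. Theorem 4 does not assert that joint ACCs are convex.

**Example 1** (*The second-order term is necessary*) Let $f_1,f_2$ be unit vectors in the plane at an angle of $120^\circ$. Let $\zeta_1,\zeta_2$ be independent, each uniform on $[0,3/2]$ with probability $\theta$ and 0 otherwise. For $\xi=\zeta_1f_1+\zeta_2f_2$, we have $v=\mathbb E\|\xi\|^2=3\theta/2-9\theta^2/16$.

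When both factors are nonzero, $\xi$ is uniform on a rhombus of area $9\sqrt3/8$, which meets the unit disc in a sector of area $\pi/3$. Hence

$$\mathbb P\{\|\xi\|>1\}=\tfrac49v+\Big(\frac7{12}-\frac{8\pi}{27\sqrt3}\Big)\theta^2>\tfrac49v+\frac{v^2}{50}.$$

With the moments of $\xi$, a polygon $K$ closely circumscribed about the disc satisfies $C(K)\le v$ and $W(K)>\frac49C(K)+C(K)^2/50$.

**Example 2** (*Linear unimodality does not suffice*) Let $\xi$ be uniform on the unit sphere of $\mathbb R^3$ with probability $\theta$ and 0 otherwise. Every one-dimensional projection of the sphere is uniform, so $\xi$ is linear unimodal about 0.

Let $K$ be a polytope that lies in the open unit ball and contains the ball of radius $1-\delta$ about the origin. Then $\mathbb P\{\xi\notin K\}=\theta$, while $C(K)\le\theta/(1-\delta)^2$. For joint constraints, linear unimodality therefore improves on $C(K)$ by no uniform factor.

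## 5 Future research

We do not claim that the range $v\le1/9$ in Theorem 1 is maximal. For one summand the bound $4v/9$ holds up to $v=3/8$ and fails beyond it, and we have not settled the intermediate range for sums. A positive answer would extend (10) to all $\epsilon\le1/6$. It also remains to find the best second-order constant in Theorem 4, which lies between $1/50$ and 4.

## Appendix A: proof of Proposition 2

By reflection, assume $c\ge0$. Put $\pi(y)=\mathbb P\{|y+rV|\ge1\}$, so that $p'=\mathbb E\pi(c+R)$. For $0<r\le1$,

$$\pi(y)=\min\{1,\ (|y|+r-1)_+/(2r)\}.$$

We first collect bounds on $\pi$. We have

$$\pi(y)\le\frac{y^4}{1+4r}\quad(r\le\tfrac14),\qquad \pi(y)\le\frac{27y^4}{512r(1-r)^3}\le\frac23y^4\quad(\tfrac14\le r\le\tfrac37). \tag{11}$$

For the first bound, use $y^4\ge4|y|-3$ and compare the affine functions at $|y|=1\pm r$. The second follows by maximizing $(|y|+r-1)/y^4$.

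Next, put $c^*=9/(16r)$. Then

$$\frac49\Big(y^2+\frac{r^2}3\Big)-\frac{y+r-1}{2r}=\frac49(y-c^*)^2+\gamma(r),\qquad \gamma(r)=\frac{(4r-3)^3(4r+9)}{1728r^2}. \tag{12}$$

If the interval $y+[-r,r]$ covers $[-1,1]$, then $\pi(y)=(r-1)/r\le4r^2/27$. Otherwise, $\pi(y)\le(|y|+r-1)_+/(2r)$. Hence

$$p'\le4v'/9\qquad\text{whenever }r\ge3/4. \tag{13}$$

Finally, $2L(|y|-L/2)_+\le y^2-\operatorname{dist}(y,L\mathbb Z)^2$ for $L>0$. Thus, for $0<r<1$, $u\ge0$ and positive $L\ge2(1-r-u)$,

$$p'\le\frac{(c-u)^2+s^2-\mathbb E\operatorname{dist}(c-u+R,L\mathbb Z)^2}{4rL}+\frac{u+L/2+r-1}{2r}. \tag{14}$$

In particular,

$$p'\le\frac{q^2}{8r(1-r)}. \tag{15}$$

**Proof of (A).** By (4),

$$s^2\le\tfrac19,\qquad c\le r+\tfrac19,\qquad q^2\le r^2+\tfrac29r+\tfrac19. \tag{16}$$

Lemma 1(c) applies with $M=10/9+4r^2$ whenever $L\le3/2$. By (13), we may assume $r\le3/4$.

*Case 1: $r\le1/4$.* By (11) and Lemma 1(b), it suffices to prove

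$$c^4+6c^2s^2+3s^4+s^2(2.4r^2+6.2rc)\le\tfrac49(1+4r)(c^2+s^2+r^2/3).$$

The left side minus the right side is convex in $s^2$, and the inequality is clear at $s=0$. At $s^2=1/9$, it reads

$$9c^4+(2-16r)c^2+6.2rc+\tfrac{16}{15}r^2-\tfrac{16}3r^3\le\tfrac19+\tfrac{16}9r.$$

Since $9c^2\le1/9+4.25r$, the left side is at most

$$\tfrac{19}9c^2+r(6.2c-11.75c^2)+\tfrac4{75}r\le0.027+(0.997+0.818+0.054)r.$$

This is less than $1/9+16r/9$ on $[0,1/4]$.

*Case 2: $1/4\le r\le1/2$.* Use (14) with $L=2(1-r-u)$. By Lemma 1(c) and $L^2/M\ge2L-M$, it suffices to prove

$$F:=\tfrac{16}9rL\,(c^2+s^2+r^2/3)-(c-u)^2-s^2+\tfrac15s^2(2L-M)\ge0.$$

Choose $u=0$ if $c\le1/6$, and $u=1/8$ otherwise. As $16rL/9<1$, the function $F$ is concave in $c$, and it decreases in $c\ge0$ when $u=0$. It is affine in $s^2$. We therefore need only check $s^2\in\{0,1/9\}$ for the three pairs $(u,c)$ in the table below.

At $s=0$, use $16rL/9\ge2/3$ for $u=0$ and $16rL/9\ge5/9$ for $u=1/8$. The first two pairs follow from $c^2+r^2/3\ge7/144$. For the third, $\frac59((r+\frac19)^2+r^2/3)-(r-\frac1{72})^2$ is concave in $r$ and positive at $r=1/4$ and $r=1/2$.

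At $s^2=1/9$, the function $F$ is concave in $r$ for each pair. For the first two, its second derivative is at most $\frac{32}9(-\frac5{18}+2r-4r^2)<0$. For the third, the second derivative equals

$$\tfrac{32}9\big(-16r^2+\tfrac{17}3r+\tfrac{23}{162}\big)-\tfrac{98}{45},$$

which is negative at $r=1/4$ and decreases afterwards. The endpoint values, rounded down, are positive:

| $(u,c)$ | $F$ at $r=1/4$ | $F$ at $r=1/2$ |
|---|---|---|
| $(0,\,1/6)$ | 0.0040 | 0.0561 |
| $(1/8,\,1/6)$ | 0.0011 | 0.0217 |
| $(1/8,\,r+1/9)$ | 0.0041 | 0.0176 |

*Case 3: $1/2\le r\le3/5$.* By (15) and (16), $p'\le25q^2/48$ and $q^2\le17r^2/9$. Hence

$$p'-\tfrac49q^2\le\tfrac{187}{1296}r^2\le\tfrac4{27}r^2.$$

*Case 4: $3/5\le r\le3/4$.* We first bound $y:=(q-r)_+$. Suppose that $\beta:=c-r>0$. Then $0<\beta\le\nu\le1/9$. With $m=\nu-\beta=r-\Delta$, condition (4) gives

$$\nu-\nu^2\le v-\nu^2\le s^2+m(4r/3-m)\le s^2+m(1-m).$$

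Thus $\beta(1-\nu-m)\le s^2$, and so $\beta\le9s^2/7$. Whatever the sign of $\beta$, it follows that

$$y\le\beta_++s^2/(2r)\le2.12s^2.$$

Also, $y\le0.18$ by (16).

Note that $c^*\ge\max\{r,2-2r\}$. Use (14) with $u=0$ and

$$L=\min\{c^*,\ \max\{r+y,\,2-2r\}\}.$$

Since $L\ge r$ and $M\le121/36$, Lemma 1(c) lowers the bound on $p'$ by at least $s^2/68\ge y/145$. In the resulting lower bound on $4v'/9-p'$, the coefficient of $q^2$ is $4/9-1/(4rL)$. It vanishes if $L=c^*$. Otherwise it is negative and $q\le L$. In both cases we may replace $q$ by $L$, and (12) gives

$$\tfrac49v'-p'\ge\tfrac49(c^*-L)^2+\gamma(r)+y/145. \tag{17}$$

Put $\delta=c^*-r\le0.3375$. Then

$$-\gamma(r)=\frac{64r(4r+9)}{27(4r+3)^3}\,\delta^3\le0.103\,\delta^3,$$

because the fraction decreases on $[3/5,3/4]$.

If $L=2-2r$, then $c^*-L=(9-32r(1-r))/(16r)\ge0.11$. The right side of (17) is then at least $0.0053-0.0040>0$.

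Otherwise, $\delta=y'+w$, where $y'=L-r\in[0,y]$ and $w=c^*-L\in[0,\delta]$. The inequality $(y'+w)^3\le2y'^3+12w^3$ gives

$$0.103\,\delta^3\le0.0067y+0.418w^2\le y/145+\tfrac49w^2.$$

So the right side of (17) is again nonnegative, and (A) is proved.

**Proof of (B).** Put $h=\sqrt v\in[1/3,1/2]$.

*Case 1: $r\le1/4$.* By (11) and Lemma 1(b),

$$p'\le H:=\frac{q^2(3q^2+2.4rq+2.4r^2)}{1+4r}.$$

If $q\le h$, then $h+r\le16h^2/3$ gives $H\le3.2vq^2$, and (7) applies.

Otherwise, $h\le q\le h+r$. For fixed $v$ and $r$, the function $H$ is convex in $q^2$ and $\tau$ is affine in $q^2$. At $q=h$, we have $H\le3.2v^2\le\tau$. At $q=h+r$, put $t=r/h\le3/4$ and note that $1+4r\ge1+4t/3$. It suffices to check

$$(1+t)^2(3+8.4t+7.8t^2)\le4(1+4t/3)(1+4t+8t^2/3).$$

The right side minus the left side is at least $1+6.9t+4.4t^2-9.8t^3-7.8t^4$, which is positive on $[0,3/4]$.

*Case 2: $1/4\le r\le3/7$.* If $q^2\le5v/4$, then (11), Lemma 1(b) and (8) give

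$$p'\le\tfrac23q^2(5.4q^2+3r^2)\le\tau.$$

If $q^2\ge5v/4$, then (15) gives $p'\le2q^2/3$. The difference $\tau-2q^2/3$ increases in $q^2$. At $q^2=5v/4$, it equals $v(6v+8r^2/3-5/6)\ge0$.

*Case 3: $3/7\le r\le5/8$.* By (15), $p'\le8q^2/15$. If $v\ge1/6$, then (7) suffices.

If $v\le1/6$, then (6) gives $q^2\ge v-v^2-4r^2/9\ge v/6+2z/3$. Also, $z\le v-6/49\le13v/49$. Hence $z\le0.8q^2$, and $\tau\ge4.8vq^2\ge8q^2/15$.

*Case 4: $r\ge5/8$.* Here $z<0$, so $\tau\ge8q^2/9$. For $r\le3/4$, (15) gives $p'\le2q^2/3\le\tau$.

For $r\ge3/4$, we have $p'\le4v'/9$ by (13), and $v'\ge3/16$. The function $\tau=4v(2v'-v)$ is concave in $v$ and is at least $4v'/9$ at both $v=1/9$ and $v=1/4$. Hence $p'\le\tau$. □
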